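# A Short Proof of Clustering for Circulant Preconditioned Toeplitz Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ consist of a fixed number of $n$-by-$n$ Toeplitz blocks, stacked vertically and generated by $2\pi$-periodic continuous complex-valued functions. Let $C$ be the circulant preconditioner assembled from T. Chan's approximations to the blocks. R. Chan, Nagy and Plemmons proved that if one of the functions has no zeros, then the singular values of $TC^{-1}$ cluster at 1, with a number of outliers bounded independently of $n$. We give a short, self-contained proof, which needs only that the functions have no common zero. For vectors $x$ that vanish near both ends, the triangle inequality shows that $\|Tx\|_2$ and $\|Cx\|_2$ are relatively close to the same number. Counting dimensions then finishes the argument. No splitting into matrices of low rank and small norm is used, and no bounds on the norms of $T$, $C$ or $C^{-1}$. We also recover the $O(\alpha\log n+1)$ bound on the number of conjugate gradient steps, in exact arithmetic, when $T$ has full rank and condition number $O(n^\alpha)$.

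**Abbreviated Title.** Clustering for Toeplitz Least Squares.

**Key Words.** Toeplitz least squares, circulant preconditioner, clustered singular values, Fejér means, conjugate gradients.

**AMS(MOS) Subject Classifications.** 65F10, 65F15, 15B05

## 1 Introduction

A least squares problem $\min\|b-Tx\|_2$ with a matrix of full column rank can be solved by running conjugate gradients on its normal equations. With a nonsingular preconditioner $C$, the speed of the iteration is governed by the eigenvalues of the Hermitian matrix

$$G=(TC^{-1})^*(TC^{-1}). \tag{1}$$

These are the squared singular values of $TC^{-1}$. They are also the eigenvalues of $C^{-1}GC=(C^*C)^{-1}(T^*T)$. A good preconditioner leaves only a few of them away from 1.

Our setting is that of R. Chan, Nagy and Plemmons [3]. Write $\mathcal C_{2\pi}$ for the space of $2\pi$-periodic continuous complex-valued functions. Fix $f_1,\dots,f_k\in\mathcal C_{2\pi}$, with Fourier coefficients

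$$a^{(j)}_r=\frac1{2\pi}\int_{-\pi}^{\pi}f_j(\theta)e^{-ir\theta}\,d\theta .$$

The data matrix has $m=kn$ rows and is given by

$$T=\begin{bmatrix}T_1\\ \vdots\\ T_k\end{bmatrix},\qquad T_j=\big(a^{(j)}_{r-s}\big)_{r,s=0}^{n-1}.$$

T. Chan's approximation [9] to $T_j$ is the circulant $C_j$ whose first column has the entries

$$c^{(j)}_r=\frac{(n-r)a^{(j)}_r+r\,a^{(j)}_{r-n}}{n},\qquad 0\le r<n. \tag{2}$$

The preconditioner is the positive semidefinite circulant $C$ determined by

$$C^*C=\sum_{j=1}^kC_j^*C_j. \tag{3}$$

The main result of [3], Theorem 1 there, assumes that some $f_j$ has no zeros. It states that for each $\epsilon>0$ and all large $n$, the number of eigenvalues of $(C^*C)^{-1}(T^*T)$ outside $[1-\epsilon,1+\epsilon]$ is bounded independently of $n$. Our purpose is to give a simpler proof of this theorem.

Circulant preconditioning for Toeplitz systems goes back to Strang [16], and its analysis to R. Chan and Strang [5]. R. Chan and Yeung treated positive continuous generating functions by Weierstrass approximation [6], and later complex-valued ones [8]. The proof in [3] rests on [8] and has four stages:

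1. Bound the norms of $T_j$, $C_j$ and $C^{-1}$.
2. Split $T_j-C_j$ into a matrix of low rank and a matrix of small norm.
3. Carry the splitting through the products in $T^*T-C^*C$ and then through the preconditioning.
4. Apply an interlacing theorem.

The first two stages can be organized in other ways. R. Chan and Yeung [7] describe the eigenvalues of circulant preconditioners by convolution kernels, the Fejér kernel in the case of (2). Serra Capizzano's Korovkin-type theory [15] reduces the splitting to a few test functions by means of a general approximation theorem; see [10] for a recent account. Related arguments appear in R. Chan, Potts and Steidl [4] and Hon [11]. All the proofs of the theorem that we know pass through a splitting and a perturbation theorem for eigenvalues.

The proof below dispenses with these four stages. We view the whole of $T$ as multiplication by one vector-valued function followed by *truncation*, and the norm $\|Cx\|_2$ as the result of a multiplication followed by *sampling*. Neither operation changes the norm of a polynomial with frequencies in $\{0,\dots,n-1\}$. This lets us compare $\|Tx\|_2$ with $\|Cx\|_2$ directly, on an explicit subspace whose codimension does not depend on $n$. Beyond elementary linear algebra and Parseval's identity, the only result used is Fejér's theorem.

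The ingredients have precedents. The Fejér description of $C_j$ is taken from [7], and we rederive it in one line. That a band Toeplitz matrix differs from a circulant only in its corners is the idea behind [16]; Zhu and Wakin [17] also compare band Toeplitz matrices with circulants through a separation theorem. Relative approximation by trigonometric polynomials inside a Rayleigh quotient was used for Hermitian problems by Potts and Steidl [14]. Our final count is the familiar one from the Courant–Fischer theorem. The contribution here is the direct comparison in Lemma 2, which makes the splitting and the norm bounds unnecessary.

In §2 we express $\|Tx\|_2$ and $\|Cx\|_2$ as norms of functions. In §3 we prove the clustering theorem. The convergence rate is deduced in §4, and regularized problems and concluding remarks are taken up in §5.

## 2 Properties of $T$ and the Circulant Preconditioner

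Collect the generating functions into $f=(f_1,\dots,f_k)$, and their coefficients into $a_r=(a_r^{(1)},\dots,a_r^{(k)})$. The Euclidean length in $\mathbb C^k$ is written $|\cdot|$. The Fejér means of $f$ are

$$\sigma_nf(\theta)=\sum_{|r|<n}\Big(1-\frac{|r|}{n}\Big)a_re^{ir\theta}.$$

Fejér's theorem [12, Chapter I] says that the Fejér means of a function in $\mathcal C_{2\pi}$ converge to it uniformly. Applied to each component, it gives $\max_\theta|\sigma_nf-f|\to0$.

For a continuous periodic function $g$ with values in $\mathbb C^k$ or $\mathbb C$, put

$$\|g\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|g(\theta)|^2d\theta,\qquad \|g\|_{[n]}^2=\frac1n\sum_{\ell=0}^{n-1}|g(\theta_\ell)|^2,\qquad \theta_\ell=\frac{2\pi\ell}{n}.$$

Let $\Pi g$ be the part of the Fourier series of $g$ with frequencies $0,\dots,n-1$. Then $\|\Pi g\|\le\|g\|$. The exponentials with these frequencies are orthonormal both for the integral and for the sum. Hence

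$$g=\sum_{r=0}^{n-1}g_re^{ir\theta}\quad\Longrightarrow\quad \|\Pi g\|^2=\|g\|^2=\|g\|_{[n]}^2=\sum_{r=0}^{n-1}|g_r|^2. \tag{4}$$

With a vector $x=(x_0,\dots,x_{n-1})^T$ we associate the polynomial $\hat x(\theta)=\sum_s x_se^{is\theta}$.

**Lemma 1** *For every $x\in\mathbb C^n$,*

$$\|Tx\|_2=\|\Pi(f\hat x)\|\qquad\text{and}\qquad\|Cx\|_2=\|(\sigma_nf)\,\hat x\|_{[n]}.$$

**Proof:** For $0\le r<n$, the $r$th Fourier coefficient of $f_j\hat x$ is $\sum_sa^{(j)}_{r-s}x_s=(T_jx)_r$. This gives the first formula.

Now let $\theta$ be one of the nodes $\theta_\ell$, so that $e^{in\theta}=1$. By (2),

$$\sum_{r=0}^{n-1}c^{(j)}_re^{ir\theta}=\sum_{r=0}^{n-1}\Big(1-\frac rn\Big)a^{(j)}_re^{ir\theta}+\sum_{r=1}^{n-1}\frac rn\,a^{(j)}_{r-n}e^{i(r-n)\theta}=\sigma_nf_j(\theta).$$

Since $C_jx$ is the cyclic convolution of $c^{(j)}$ with $x$, it follows that $\widehat{C_jx}=(\sigma_nf_j)\hat x$ at every node. By (4), $\|C_jx\|_2=\|(\sigma_nf_j)\hat x\|_{[n]}$. Square, sum over $j$, and use (3). $\square$

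## 3 Spectrum of the Preconditioned Matrix

For $n>2d$, let $X_d\subset\mathbb C^n$ consist of the vectors whose first $d$ and last $d$ entries are zero. This subspace has codimension $2d$.

**Lemma 2** *Let $0<\delta<1$ and $n>2d$. Let $p$ be a $\mathbb C^k$-valued trigonometric polynomial with frequencies in $[-d,d]$ such that, for all $\theta$,*

$$|f-p|\le\delta|p|\qquad\text{and}\qquad|\sigma_nf-p|\le\delta|p|. \tag{5}$$

*Then for every $x\in X_d$, both $\|Tx\|_2$ and $\|Cx\|_2$ lie between $(1-\delta)\|p\hat x\|$ and $(1+\delta)\|p\hat x\|$.*

**Proof:** The frequencies of $\hat x$ lie in $[d,n-1-d]$, so those of $p\hat x$ lie in $[0,n-1]$. By (4),

$$\|\Pi(p\hat x)\|=\|p\hat x\|=\|p\hat x\|_{[n]}.$$

Lemma 1, the triangle inequality and (5) now give

$$\Big|\,\|Tx\|_2-\|p\hat x\|\,\Big|\le\|\Pi((f-p)\hat x)\|\le\|(f-p)\hat x\|\le\delta\|p\hat x\|,$$

$$\Big|\,\|Cx\|_2-\|p\hat x\|\,\Big|\le\|(\sigma_nf-p)\hat x\|_{[n]}\le\delta\|p\hat x\|_{[n]}=\delta\|p\hat x\|.\quad\square$$

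**Theorem 1** *Suppose that $f_1,\dots,f_k\in\mathcal C_{2\pi}$ have no common zero, as is the case when one of them has no zeros. For every $\epsilon>0$ there is an integer $d\ge1$ with the following property. Whenever $n>2d$, the matrix $C$ is nonsingular, and $(C^*C)^{-1}(T^*T)$ has at most $4d$ eigenvalues outside $[1-\epsilon,1+\epsilon]$, counted with multiplicity.*

**Proof:** Let $\beta=\min_\theta|f(\theta)|>0$, and define $\delta\in(0,1)$ by $\big(\frac{1+\delta}{1-\delta}\big)^2=1+\epsilon$. By Fejér's theorem we can choose $d\ge1$ so that

$$|\sigma_nf-f|\le\delta\beta/3\qquad\text{for all }\theta\text{ and all }n\ge d. \tag{6}$$

Take $p=\sigma_df$ and $n>2d$. Then $|p|\ge2\beta/3$, while $|f-p|$ and $|\sigma_nf-p|$ are at most $2\delta\beta/3$. So (5) holds. Moreover $\sigma_nf$ has no zeros. By Lemma 1, $Cx=0$ therefore forces $\hat x$ to vanish at all $n$ nodes, so $x=0$. Thus $C$ is nonsingular.

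Let $y=Cx$ with $x\in X_d$. By (1) we have $y^*Gy=\|Tx\|_2^2$, so Lemma 2 gives

$$(1+\epsilon)^{-1}\|y\|_2^2\le y^*Gy\le(1+\epsilon)\|y\|_2^2. \tag{7}$$

Consider the span of the eigenvectors of $G$ with eigenvalues above $1+\epsilon$. Each of its nonzero vectors violates (7), so it meets $CX_d$ only in zero. As $CX_d$ has codimension $2d$, this span has dimension at most $2d$. In the same way, at most $2d$ eigenvalues lie below $(1+\epsilon)^{-1}$. Since $(1+\epsilon)^{-1}\ge1-\epsilon$ and $G$ is similar to $(C^*C)^{-1}(T^*T)$, the theorem follows. $\square$

This proves Theorem 1 of [3] in full, with the constants $N=2d$ and $M=4d$ in the notation used there. Taking square roots shows that at most $4d$ singular values of $TC^{-1}$ lie outside $[1-\epsilon,1+\epsilon]$.

## 4 Convergence Rate of the Iteration

The iteration count of [3] also follows quickly. Assume that $T$ has rank $n$, and let $\kappa$ be the ratio of its largest to its smallest singular value. Let $x$ be the least squares solution and $x^{(\nu)}$ the $\nu$th preconditioned iterate, computed in exact arithmetic. Put $e_\nu=\|T(x-x^{(\nu)})\|_2$.

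The vectors $Cx^{(\nu)}$ are the ordinary conjugate gradient iterates for $Gy=C^{-*}T^*b$, and $e_\nu$ is their error in the norm $(v^*Gv)^{1/2}$. The standard minimax estimate [1] therefore reads

$$e_\nu\le e_0\max_{\lambda\in\operatorname{spec}(G)}|q(\lambda)| \tag{8}$$

for every polynomial $q$ of degree at most $\nu$ with $q(0)=1$. To use it we need a lower bound on the outliers.

**Lemma 3** *If $T$ has rank $n$ and $C$ is nonsingular, then every eigenvalue of $G$ is at least $\kappa^{-2}$.*

**Proof:** For the unit vector $u=n^{-1/2}(e^{-is\theta})_{s=0}^{n-1}$, summing along diagonals gives $u^*T_ju=\sigma_nf_j(\theta)$. Hence

$$|\sigma_nf(\theta)|^2\le\sum_{j=1}^k\|T_ju\|_2^2\le\|T\|_2^2.$$

By Lemma 1 and (4), $\|C\|_2\le\|T\|_2$. So $\|Tv\|_2/\|Cv\|_2\ge1/\kappa$ for all $v\ne0$. $\square$

**Corollary 1** *Under the hypothesis of Theorem 1, let $0<\epsilon<1$, let $d$ be as in that theorem, and put $M=4d$. If $n>2d$ and $T$ has rank $n$, then*

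$$e_\nu\le(2\kappa^2)^M\epsilon^{\nu-M}e_0,\qquad\nu\ge M.$$

**Proof:** We annihilate the outliers in the usual way [2, 3]. Let $\lambda_1,\dots,\lambda_h$, with $h\le M$, be the eigenvalues of $G$ outside $[1-\epsilon,1+\epsilon]$. In (8) take

$$q(t)=(1-t)^{\nu-M}\prod_{i=1}^h\Big(1-\frac t{\lambda_i}\Big).$$

This polynomial vanishes at the outliers. For $|t-1|\le\epsilon$, Lemma 3 gives $|1-t/\lambda_i|\le\max(1,t/\lambda_i)\le2\kappa^2$. Hence $|q(t)|\le(2\kappa^2)^M\epsilon^{\nu-M}$ at the remaining eigenvalues. $\square$

Take $\epsilon=1/2$ and a tolerance $0<\tau<1$. Then $e_\nu\le\tau e_0$ as soon as

$$\nu\ge2M+2M\log_2\kappa+\log_2(1/\tau).$$

For fixed $\tau$ and $\kappa=O(n^\alpha)$, this is $O(\alpha\log n+1)$ steps. With the FFT a step costs $O(m\log n)$ operations [3], so the total is $O(\alpha m\log^2n+m\log n)$.

If $\kappa$ is bounded in $n$, the corollary gives, for every $\epsilon\in(0,1)$, a bound $e_\nu\le K_\epsilon\,\epsilon^\nu e_0$ for $\nu\ge M$ and $n>2d$, with $K_\epsilon$ independent of $n$. This is superlinear convergence.

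## 5 Regularized Problems and Concluding Remarks

Regularization appends to $T$ a block $\mu L$, with a fixed $\mu>0$. When $L$ is a square Toeplitz matrix with a continuous generating function, the enlarged matrix is again of the form studied above. Its preconditioner is formed by (3) from all $k+1$ blocks.

If $L=I$, the new generating function is the constant $\mu$. Theorem 1 then applies for arbitrary $f_1,\dots,f_k\in\mathcal C_{2\pi}$. By Lemma 1, the squared condition number of the enlarged matrix is at most $1+\max_\theta|f|^2/\mu^2$. The convergence is therefore superlinear, as was observed in [3].

If $L$ is the square first difference matrix generated by $1-e^{i\theta}$, the new function vanishes only at $\theta=0$ modulo $2\pi$. Theorem 1 then applies whenever $f(0)\ne0$, even if every one of the generating functions has zeros.

We close with two remarks on the proof. First, the errors in Lemma 2 are measured against $\|p\hat x\|$ rather than $\|x\|_2$. This common factor cancels in the quotient $\|Tx\|_2/\|Cx\|_2$, which is why Theorem 1 needs no bounds on matrix norms. Second, the number of blocks plays no separate role. By (6), the bound on the number of outliers depends only on $\epsilon$, on $\min|f|$, and on how fast the Fejér means of the vector $f$ converge.

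The preconditioner and the algorithm are those of [3], where numerical tests can be found. For further background on the subject, see [13].
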